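# A SHORT PROOF OF THE CONVERGENCE OF THE RECURRENCE METHOD FOR SIMPLE CONTINUOUS LINEAR PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper concerns the simple continuous linear programming problem (*SP*) with continuous data and a nonnegative right-hand side. For a positive right-hand side, Wen, Wu and Lur proved that (*SP*) has no duality gap and that a backward recurrence approximates its optimal value with an explicit error bound. We derive these results from one elementary lemma: the recurrence nearly solves a fixed-point equation, and such a near-solution bounds the primal and dual values from both sides. The proof needs no finite primal problem, no intermediate continuous problems and no strong duality theorem. It also removes one term from the error bound.

***Keywords:*** continuous linear programming problems, recurrence method, duality gap, error bound

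## 1. INTRODUCTION

Continuous linear programming goes back to the bottleneck problems of Bellman [1], in which the capacity available at each moment depends on earlier production. The general model is

$$
\begin{aligned}
(CLP):\ \text{maximize }&\int_0^T f(t)^{\top}x(t)\,dt\\
\text{subject to }&B(t)x(t)\le g(t)+\int_0^tK(t,s)x(s)\,ds,\\
&x(t)\ge0,\quad t\in[0,T],
\end{aligned}
$$

with given matrices $B,K$ and vectors $f,g$. Tyndall [5] and Levinson [4] proved strong duality under sign and regularity conditions. H. C. Wu [11] treated piecewise continuous coefficients by discretization and weak compactness. Wen, Wu and Lur [10] gave a computational method with an error bound for a scalar case. Related methods were later developed for wider linear classes [7, 9], for fractional objectives [6] and for quadratic objectives [8].

The problem studied in [10], and here, is

$$
\begin{aligned}
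(SP):\ \text{maximize }&\int_0^T f(t)x(t)\,dt\\
\text{subject to }&x(t)-\int_0^t x(s)\,ds\le g(t),\quad t\in[0,T],\\
&x\in L_\infty^+[0,T],
\end{aligned}
$$

where $L_\infty^+[0,T]$ consists of the nonnegative, measurable, essentially bounded functions. Its dual is

$$
\begin{aligned}
(DSP):\ \text{minimize }&\int_0^T g(t)w(t)\,dt\\
\text{subject to }&w(t)-\int_t^T w(s)\,ds\ge f(t),\quad t\in[0,T],\\
&w\in L_\infty^+[0,T].
\end{aligned}
$$

We write $V(P)$ for the optimal value of a problem $(P)$ and $r^+$ for $\max\{r,0\}$. An integral without limits is taken over $[0,T]$.

The main theorem of [10], Theorem 4 there, states that

$$V(SP)=V(DSP)=\lim_{n\to\infty}V(D_n)$$

when $f,g$ are continuous and $g>0$. Here $(D_n)$ is a discretization of (*DSP*) that can be solved by a recurrence. Theorem 5 of [10] adds an error bound. The proof introduces three further families of problems: a finite primal $(P_n)$, and continuous problems $(SP_n)$ and $(DSP_n)$ with step-function data. It connects them through finite-dimensional strong duality and two separate limit theorems.

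Our proof uses none of these three families. We substitute the step function produced by the recurrence into the equation

$$u(t)=\Big(f(t)+\int_t^T u(s)\,ds\Big)^+$$

and observe that the right side exceeds the left by a small nonnegative amount. The sign of this residual gives a lower bound for $V(SP)$, and its size gives an upper bound for $V(DSP)$. Both theorems of [10] then follow from one chain of inequalities, assuming only that $f,g$ are continuous and $g\ge0$.

Several ingredients are borrowed, although all are proved below. The recurrence, its optimality and growth bound, and the correction by a multiple of $e^{T-t}$ come from [10]. Identity (4) is the usual weak duality computation; see, for example, [11]. Producing at full capacity when the price is positive is complementary slackness, long used in bottleneck and Leontief models [1, 2]. Error estimates from fixed-point residuals are familiar in dynamic programming [3]. The simplification comes from applying complementary slackness in continuous time, directly to the approximate prices. Our step-by-step comparison is with [10]; we make no claim about the wider problem classes in the other papers.

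Section 2 proves the lemma, and Section 3 deduces the main theorem. Section 4 gives the error bound, the algorithm and an example. Section 5 concludes.

## 2. PRELIMINARY RESULTS

**Assumption 1.** The functions $f$ and $g$ are continuous on $[0,T]$, and $g\ge0$.

We use the discretization of [10]. For a positive integer $n$, put $N=2^n$, $h=T/N$ and $t_i=ih$, and let

$$c_i=\min_{[t_{i-1},t_i]}f,\qquad b_i=\min_{[t_{i-1},t_i]}g,\qquad i=1,\dots,N.$$

Let $I_i=[t_{i-1},t_i)$ for $i<N$, and let $I_N=[t_{N-1},T]$. Let $f_n$ and $g_n$ be the step functions equal to $c_i$ and $b_i$ on $I_i$, and set

$$\alpha_n=\sup_{[0,T]}(f-f_n),\qquad \beta_n=\sup_{[0,T]}(g-g_n),\qquad C=\int_0^T g(t)e^{T-t}dt.$$

By uniform continuity, $\alpha_n\to0$ and $\beta_n\to0$.

**Lemma 1.** Let Assumption 1 hold, and let $\eta\ge0$. Suppose that a bounded measurable function $u\ge0$ satisfies

$$u(t)\le\Big(f(t)+\int_t^T u(s)\,ds\Big)^+\le u(t)+\eta,\qquad t\in[0,T].\tag{1}$$

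Let $a$ be the indicator function of $\{u>0\}$, let $A(t)=\int_0^t a(s)\,ds$, and define

$$y(t)=\int_0^t e^{A(t)-A(s)}a(s)g(s)\,ds,\qquad \bar x=a\,(g+y).\tag{2}$$

Then $\bar x$ is feasible for (*SP*), and

$$\int gu\le\int f\bar x\le V(SP)\le V(DSP)\le\int gu+C\eta.\tag{3}$$

**Proof.** For all $x,w\in L_\infty^+[0,T]$, exchanging the order of integration gives

$$
\begin{aligned}
\int gw-\int fx={}&\int_0^T w(t)\Big[g(t)-x(t)+\int_0^t x(s)\,ds\Big]dt\\
&+\int_0^T x(t)\Big[w(t)-\int_t^T w(s)\,ds-f(t)\Big]dt.
\end{aligned}\tag{4}
$$

Both brackets are nonnegative when $x$ and $w$ are feasible. Hence $V(SP)\le V(DSP)$.

*Lower bound.* The function $y$ is nonnegative and absolutely continuous, with $y(0)=0$ and $y'=a(g+y)=\bar x$ almost everywhere. Thus $\bar x$ is bounded and nonnegative, and $\int_0^t\bar x(s)\,ds=y(t)$ for every $t$. Where $u>0$ we have $\bar x-y=g$, and elsewhere $\bar x-y=-y\le0\le g$. So $\bar x$ is feasible.

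Take $x=\bar x$ and $w=u$ in (4). The first integrand vanishes, because its bracket is zero wherever $u>0$. The second integrand is nonpositive: if $\bar x(t)>0$, then $u(t)>0$, and the left inequality of (1) gives $u(t)\le f(t)+\int_t^Tu(s)\,ds$. Therefore $\int gu\le\int f\bar x\le V(SP)$.

*Upper bound.* Put $w(t)=u(t)+\eta e^{T-t}$. Since $e^{T-t}-\int_t^Te^{T-s}ds=1$, the right inequality of (1) gives

$$w(t)-\int_t^Tw(s)\,ds=u(t)+\eta-\int_t^Tu(s)\,ds\ge f(t).$$

So $w$ is feasible for (*DSP*), and $V(DSP)\le\int gw=\int gu+C\eta$. ∎

## 3. CONVERGENCE OF THE RECURRENCE METHOD FOR (*SP*)

The finite problem of [10] is

$$
\begin{aligned}
(D_n):\ \text{minimize }&h\sum_{i=1}^N b_iw_i\\
\text{subject to }&w_i-h\sum_{j>i}w_j\ge c_i,\quad w_i\ge0,\quad i=1,\dots,N,
\end{aligned}
$$

and the recurrence is

$$\bar w_i=(c_i+S_i)^+,\qquad S_i=h\sum_{j>i}\bar w_j,\qquad i=N,N-1,\dots,1.\tag{5}$$

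Let $u_n$ be the step function equal to $\bar w_i$ on $I_i$, and put $\delta_n=h\max_i\bar w_i$.

**Remark 1.** The vector $\bar w$ is feasible for $(D_n)$ by (5). If $w$ is feasible and $w_j\ge\bar w_j$ for all $j>i$, then $w_i\ge(c_i+S_i)^+=\bar w_i$. By backward induction, every feasible $w$ satisfies $w\ge\bar w$. Since all $b_i\ge0$ under Assumption 1, $\bar w$ is optimal and $V(D_n)=\int g_nu_n$.

**Theorem 1.** Under Assumption 1, the optimal values of (*SP*) and (*DSP*) are finite, and

$$V(SP)=V(DSP)=\lim_{n\to\infty}V(D_n).$$

**Proof.** For $t\in I_i$ we have $\int_t^Tu_n(s)\,ds=S_i+(t_i-t)\bar w_i$, so

$$c_i+S_i\le f(t)+\int_t^Tu_n(s)\,ds\le c_i+S_i+\alpha_n+\delta_n.$$

Taking positive parts and using (5), we see that $u_n$ satisfies (1) with $\eta=\alpha_n+\delta_n$. Since $g_n\le g\le g_n+\beta_n$, Lemma 1 and Remark 1 give

$$V(D_n)\le V(SP)\le V(DSP)\le V(D_n)+E_n,\tag{6}$$

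where

$$E_n=\beta_n\,h\sum_{i=1}^N\bar w_i+C(\alpha_n+\delta_n).\tag{7}$$

It remains to show that $E_n\to0$. Let $L=\max_{[0,T]}f^+$. By (5), $\bar w_i\le L+S_i$. Hence, for $i\ge2$,

$$L+S_{i-1}=L+S_i+h\bar w_i\le(1+h)(L+S_i).$$

As $S_N=0$, it follows that $\bar w_i\le(1+h)^NL\le e^TL$ for all $i$. Therefore

$$E_n\le\beta_nTe^TL+C(\alpha_n+he^TL)\to0.\qquad∎$$

## 4. THE SOLUTION ALGORITHM

The error bound and an approximate solution of (*SP*) are already contained in the preceding proof. Let $\bar x_n$ be the function (2) obtained from $u=u_n$.

**Theorem 2.** Under Assumption 1, for every $n$,

$$0\le V(DSP)-V(D_n)\le E_n.$$

Moreover, $\bar x_n$ is feasible for (*SP*), and

$$0\le V(SP)-\int f\bar x_n\le C(\alpha_n+\delta_n)\le E_n.$$

**Proof.** The first assertion follows from (6). The second follows from Lemma 1 with $u=u_n$ and $\eta=\alpha_n+\delta_n$. ∎

**Remark 2.** The quantities $\alpha_n,\beta_n,\delta_n$ are denoted by $\varepsilon,\varepsilon',\delta_{2^n}$ in [10]. The bound in Theorem 5 of that paper is

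$$\varepsilon_n=E_n+\beta_n\delta_n(e^T-1)\ge E_n.$$

Thus Theorems 1 and 2 imply Theorems 4 and 5 of [10] in full.

The algorithm of [10] can now be run with $E_n$ in its stopping test.

**Algorithm:**

Choose a tolerance $\tau>0$ and a starting value of $n$.

Step 1. Compute $\bar w_N,\dots,\bar w_1$ from (5), and $E_n$ from (7).

Step 2. If $E_n>\tau$, increase $n$ by one and return to Step 1.

Step 3. Output the value $h\sum_i b_i\bar w_i$ and the feasible solution $\bar x_n$.

Under Assumption 1 the algorithm stops, because $E_n\to0$. By Theorem 2, both the output value and the objective value of $\bar x_n$ are within $\tau$ of $V(SP)$.

**Example 1.** Let $f=g=1$. The recurrence gives $\bar w_i=(1+h)^{N-i}$, so $V(D_n)=(1+h)^N-1$, and Theorem 1 gives $V(SP)=e^T-1$. As $n\to\infty$,

$$V(SP)-V(D_n)\sim\tfrac12Te^Th,\qquad E_n=(e^T-1)(1+h)^{N-1}h\sim(e^T-1)e^Th.$$

The bound therefore has the correct order in this example. Formula (2) gives $\bar x_n(t)=e^t$, which is exactly optimal for every $n$.

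## 5. CONCLUSION

For continuous $f$ and $g$ with $g\ge0$, the step function produced by the recurrence satisfies the pointwise inequality (1). This inequality yields explicit feasible solutions of (*SP*) and (*DSP*) whose objective values differ by at most $C(\alpha_n+\delta_n)$. The absence of a duality gap, the convergence of the recurrence method and its error bound follow together, using only elementary integration and induction.
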